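# WHICH SHRINKAGE MAPPINGS INDUCE SUBADDITIVE OR CONCAVE PENALTY FUNCTIONS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sparse-recovery algorithm can be designed by choosing its shrinkage step first and deriving the penalty function afterwards. The usual recovery guarantees then require that penalty to obey the triangle inequality. Chartrand gave a sufficient condition for this, for continuous shrinkages acting componentwise. We give a necessary and sufficient condition, valid for an arbitrary mapping of a real Hilbert space: the subgradient inequality for the mapping's convex potential, strengthened by one term. The penalty obtained by the Legendre-Fenchel transform obeys the triangle inequality whenever any penalty with the same proximal mapping does. For sign-symmetric shrinkages of $\mathbb R^N$ that have a potential, we characterize when the penalty can be taken concave on the nonnegative orthant. We also extend Chartrand's condition to coupled components, where it can yield the triangle inequality although concavity is impossible. For monotone componentwise thresholding, his condition is stronger than needed on vectors, but is exactly right on the singular values of matrices with at least two rows and columns. Finally, orthogonal projections are the only differentiable mappings that pass our test, so smooth hard thresholding always fails it.

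***Index Terms***— Shrinkage, proximal mapping, triangle inequality, nonconvex penalty, singular value thresholding, compressive sensing

## 1. INTRODUCTION

Soft and hard thresholding are useful in compressive sensing because each solves a penalized least-squares problem:

$$S(x)\in\arg\min_w\; G(w)+\tfrac1{2\lambda}\|w-x\|^2, \tag{1}$$

with $G$ the $\ell^1$ norm or a multiple of the $\ell^0$ penalty. When (1) holds for every $x$, we call $S$ a *proximal mapping* of $G$. Splitting algorithms access $G$ only through $S$, so one may choose $S$ freely and ask afterwards what is being minimized.

Chartrand [1, Thm. 1] answered this for mappings $S(x)_i=s(|x_i|)\operatorname{sign}(x_i)$, where $s$ is continuous, vanishes on $[0,\lambda]$, increases strictly thereafter, and satisfies $s(x)\le x$. He constructed a penalty $G(w)=\sum_i g(w_i)$ satisfying (1). He also showed that if $x-s(x)$ is nonincreasing on $[\lambda,\infty)$, then $g$ is concave on $\mathbb R_+=[0,\infty)$ and $G$ obeys the triangle inequality $G(u+v)\le G(u)+G(v)$. This last property is the one on which null space arguments for exact and stable recovery rest [2].

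The existence of a penalty is now completely understood. By Gribonval and Nikolova [3], it amounts to the existence of a convex function $f$ with

$$f(z)\ge f(x)+\langle S(x),z-x\rangle\quad\text{for all }x,z. \tag{2}$$

However, (2) does not tell us whether the penalty obeys the triangle inequality. We show that the exact condition for that is

$$f(z)\ge f(x)+\langle S(x),z-x\rangle+f\big(z-S(x)\big)\quad\text{for all }x,z, \tag{3}$$

where $f$ is normalized as in Sec. 2. No continuity, monotonicity, separability or finite dimensionality is assumed.

In Sec. 2 we state this result, a corresponding test for concavity, and their consequences for coupled and singular value shrinkage. Examples are in Sec. 2.1. In Sec. 3 we show that, for componentwise shrinkage, (3) decides whether the null space property guarantees recovery.

### 1.1. Relation to Prior Work

Penalties were derived from thresholding rules by Antoniadis [4] and Chartrand [1]. Bayram [5] allowed discontinuous and bounded rules. Moreau [6] characterized the proximal mappings of convex functions, and [3] treats arbitrary and weakly convex penalties. The induced penalty below is the construction of [1]. It is also the proximal hull [7, Ex. 1.44], or quadratic envelope [8], of every other penalty with the same proximal mapping; see also Yukawa [9]. Lemmas 1 and 2 and the preliminary assertions of Thm. 3 are forms of these known results, and we prove them for completeness.

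We know of no earlier characterization of the mappings whose penalty can be taken subadditive, or concave on the orthant. For the triangle inequality, [2] uses the sufficient condition of [1] unchanged. The class of penalties with $g(w)/w$ nonincreasing, which we use in Thm. 3, was studied by Gribonval and Nielsen [10]. Subadditivity of $\sum_i g(\sigma_i(X))$ for concave $g$ is due to Rotfel'd [11] and Thompson [12], and our proof of Thm. 2(iii) uses their majorization argument.

## 2. EXACT CONDITIONS ON THE INDUCED PENALTY

Let $H$ be a real Hilbert space, fix $\lambda>0$, and write $q(x)=\frac12\|x\|^2$. A *penalty function* is any $G:H\to[0,\infty]$ with $G(0)=0$. A *potential* of $S:H\to H$ is a function $f$ that satisfies (2) and $0\le f\le q$. There is at most one, namely

$$f(x)=\int_0^1\langle S(tx),x\rangle\,dt, \tag{4}$$

so conditions on $f$ are explicit conditions on $S$. Given a potential, with convex conjugate $f^*$, we put

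$$R(x)=x-S(x),\qquad e=q-f,\qquad P=f^*-q,\qquad G_S=P/\lambda. \tag{5}$$

We call $R$ the *residual* and $G_S$ the *induced penalty*. The closed convex set $C=\{f=0\}$ is the *dead zone*. The mapping $S$ is a proximal mapping of $G_S$, and $\partial G_S(0)=C/\lambda$ (Lemma 1). When $S$ is not onto, it is generally a proximal mapping of many other penalties too.

**Theorem 1.** *For any mapping $S:H\to H$, the following are equivalent.*

*(a) $S$ is a proximal mapping of some penalty function that obeys the triangle inequality.*

*(b) $S$ has a potential, and it satisfies (3).*

*(c) $S$ has a potential, and $G_S$ obeys the triangle inequality.*

*In that case $R(x)\in C$ for every $x$, and*

$$\lambda G_S(w)=\sup_y\,[e(y+w)-e(y)]\le\sup_{c\in C}\langle c,w\rangle. \tag{6}$$

*More generally, suppose that $S$ has a potential and $K\ge1$. Then $S$ is a proximal mapping of some penalty with $G(u+v)\le K(G(u)+G(v))$ for all $u,v$ if and only if $G_S$ has this property. This holds if and only if, with $p(x)=e(x)-q(R(x))$,*

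$$e(z)-q\big(z-S(x)-S(y)\big)\le K\big(p(x)+p(y)\big)\quad\text{for all }x,y,z. \tag{7}$$

Thus the induced penalty has the best constant $K\ge1$ among all penalties compatible with $S$. The theorem also imposes a strong restriction on smooth mappings.

**Corollary 1.** *If $S$ is Gâteaux differentiable on $H$ and satisfies (a), then $S$ is the orthogonal projection onto a closed subspace.*

We next take $H=\mathbb R^N$, with standard basis $\delta_1,\dots,\delta_N$. Absolute values and inequalities between vectors are componentwise. We call $S$ a *shrinkage mapping* if it commutes with sign changes of the coordinates and $0\le S(x)\le x$ on $\mathbb R^N_+$. Each output may depend on all of the inputs. A penalty is *folded concave* if it depends only on $|w|$ and is concave on $\mathbb R_+^N$.

For real $m\times n$ matrices with $\min\{m,n\}=N$, we use the Frobenius norm and define
$$S^\sigma(X)=U\operatorname{diag}\big(S(\sigma(X))\big)V^T,$$
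where $X=U\operatorname{diag}(\sigma(X))V^T$ is any chosen thin singular value decomposition.

**Theorem 2.** *Let $S$ be a shrinkage mapping on $\mathbb R^N$ with potential $f$. Then $G_S(w)$ is a nondecreasing function of $|w|$, and the following hold.*

*(i) Suppose that for all $x\in\mathbb R^N_+$ and $t>0$,*

$$R(x+t\delta_j)_i\le R(x)_i\quad\text{whenever } i\ne j,\text{ or } i=j\text{ and }S(x)_j>0. \tag{8}$$

*Then $G_S$ obeys the triangle inequality.*

*(ii) $S$ is a proximal mapping of a folded concave penalty if and only if, for all $x,z\in\mathbb R^N_+$,*

$$f(z)\ge f(x)-q(S(x))+\tfrac12\sum_{i:\,S(x)_i>0}\big(z_i-R(x)_i\big)_+^2. \tag{9}$$

*If (3) and (9) both hold, this penalty can be chosen to obey the triangle inequality as well.*

*(iii) If (3) and (9) hold and $f$ is invariant under permutations, then $S^\sigma$ is a proximal mapping of a matrix penalty that obeys the triangle inequality.*

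For $N=1$, (8) is the monotonicity hypothesis of [1]. The proof in [1] passes through concavity. That route is unavailable for $N\ge2$, since (8) does not imply (9), as we show in Sec. 2.1.

Finally, we return to componentwise shrinkage.

**Theorem 3.** *Let $s:\mathbb R_+\to\mathbb R_+$ be nondecreasing and unbounded, zero on $[0,\lambda)$ and positive on $(\lambda,\infty)$, with $s(x)\le x$. Put $r(x)=x-s(x)$ and $S(x)_i=s(|x_i|)\operatorname{sign}(x_i)$.*

*Then $S$ is a proximal mapping of $G_S(w)=\sum_i g(w_i)$, where $g$ is finite, even, continuous, and nondecreasing on $\mathbb R_+$, with $\partial g(0)=[-1,1]$. It is differentiable on $(0,\infty)$ exactly when $s$ is strictly increasing on $(\lambda,\infty)$. Moreover:*

*(i) $G_S$ obeys the triangle inequality if and only if*

$$\int_y^{y+s(x)}r(t)\,dt\le\int_0^x r(t)\,dt-\tfrac12r(x)^2\quad\text{for all }x,y\ge0. \tag{10}$$

*If (10) fails, no penalty with proximal mapping $S$, separable or not, obeys it. A sufficient condition for (10) is*

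$$\int_0^x s(t)\,dt\le\tfrac12s(x)^2\quad\text{for all }x\ge0. \tag{11}$$

*(ii) For any $m,n\ge2$, the following are equivalent, and they imply (11):*

- *$r$ is nonincreasing on $(\lambda,\infty)$;*
- *$g$ is concave on $\mathbb R_+$;*
- *on $m\times n$ matrices, $S^\sigma$ is a proximal mapping of some penalty that obeys the triangle inequality.*

This contains [1, Thm. 1]. Unboundedness of $s$ is implicit there, since otherwise $g(w)=\infty$ for $|w|>\sup s$. All three theorems and Corollary 1 are proved in the Appendix.

### 2.1. Examples

**Nonmonotone residuals.** Let $\lambda=1$, and let $s(x)$ equal $0$, $2x-2$, $x/2+1$ and $x-1/4$ on $[0,1]$, $[1,2]$, $[2,5/2]$ and $[5/2,\infty)$, respectively. The function $\frac12s(x)^2-\int_0^xs$ has derivative $s(s'-1)$. It rises to $1$ at $x=2$, loses at most $9/16$ on $[2,5/2]$, and is constant afterwards. So (11) holds, although $r$ increases on $[2,5/2]$. This continuous shrinkage has a subadditive penalty on vectors, but none on matrices with $m,n\ge2$.

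The quantizer $s(x)=\lfloor x\rfloor$ violates (11) at $x=7/4$. Yet both sides of (10) equal $\lfloor x\rfloor/2$, so (11) is not necessary.

**Smooth hard thresholding.** The shrinkage proposed in [1] is zero on $[0,\lambda]$, and for $x>\lambda$ is

$$s_{\rm SH}(x)=x\exp\{-\alpha/[\exp(x-\lambda)-1]^2\}.$$

The theorem of [1] does not decide whether its penalty obeys the triangle inequality. The mapping is smooth and nonlinear, so Corollary 1 gives a negative answer for all $\alpha,\lambda>0$. The same holds for every other differentiable, nonlinear approximation of hard thresholding.

**Coupled shrinkage.** Social shrinkages [13] let neighboring coefficients support one another, but the two forms examined in [3] are generally not proximal mappings. Here is an explicit coupled family that does have a penalty.

Take $s$ as in Thm. 3, with $r$ nonincreasing on $(\lambda,\infty)$. Put $a(t)=\int_\lambda^{\max\{t,\lambda\}}r$, and suppose $0<M=\sup a<\infty$. Let $(c_{ij})$ be symmetric and nonnegative, with zero diagonal and row sums at most $\min\{1/M,1/\lambda^2\}$. For $x\ge0$, set $b_i(x)=\sum_jc_{ij}a(x_j)\in[0,1]$ and

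$$S(x)_i=\begin{cases}0&\text{if }x_i\le\lambda,\\ x_i-(1-b_i(x))\,r(x_i)&\text{if }x_i>\lambda,\end{cases} \tag{12}$$

and extend by sign symmetry. Large neighbors thus reduce the bias of a surviving coefficient. Condition (8) is immediate, and we check in the Appendix that $S$ has a potential. Hence $G_S$ obeys the triangle inequality, however the neighborhoods overlap.

Now take $N=2$, $r=\lambda$ on $(\lambda,2\lambda]$, $r=0$ beyond $2\lambda$, and $c_{12}=\gamma/\lambda^2$ with $0<\gamma<1$. For $x,y\in(\lambda,2\lambda)^2$ with $x-y=(t,-t)\neq0$, both outputs have full support, and
$$\langle R(x)-R(y),S(x)-S(y)\rangle=2\gamma(1-\gamma)t^2>0.$$
By (16) in the Appendix, (9) would make this quantity nonpositive. So no folded concave penalty has this proximal mapping.

**The induced penalty need not inherit concavity.** Let $N\ge2$, and let $S(x)=x$ for $\|x\|>\lambda$ and $S(x)=0$ otherwise. This is a proximal mapping of the folded concave penalty equal to $\lambda/2$ away from the origin. However, $G_S(w)=\|w\|-\|w\|^2/(2\lambda)$ near $0$, which is not concave on the orthant. Thus the implication (a)$\Rightarrow$(c) of Thm. 1 has no analogue for concavity.

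## 3. RECOVERY RESULTS

A matrix $A$ has the *null space property* (NSP) of order $k$ for $G$ if $G(h_T)<G(h_{T^c})$ for every nonzero $h\in\ker A$ and every index set with $|T|\le k$. The first assertion below is the standard consequence of the triangle inequality [2]. The second shows that (10) cannot be weakened.

**Corollary 2.** *Let $s$ be as in Thm. 3. If (10) holds and $A$ has the NSP of order $k$ for $G_S$, then every $k$-sparse $x$ is the unique minimizer of $G_S(w)$ subject to $Aw=Ax$.*

*If (10) fails, let $\tilde g$ be any finite, even penalty on $\mathbb R$ having the scalar shrinkage as a proximal mapping, such as $g$, and put $G(w)=\sum_i\tilde g(w_i)$. Then for some $k$ there is a matrix with the NSP of order $k$ for both $G$ and the $\ell^1$ norm, for which some $k$-sparse $x$ is not a minimizer of $G(w)$ subject to $Aw=Ax$.*

*Proof.* For the first assertion, let $T$ be the support of $x$ and let $h\in\ker A$ be nonzero. Then $G_S(x+h)\ge G_S(x)-G_S(h_T)+G_S(h_{T^c})>G_S(x)$.

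For the second, Thm. 3 gives $u,v$ with $d=\tilde g(u+v)-\tilde g(u)-\tilde g(v)>0$. Choose $k>\tilde g(v)/d$. Let $A$ be the $2k\times(2k+1)$ first-difference matrix, whose kernel consists of the constant vectors. By Lemma 1, $\tilde g(t)\ge g(t)>0$ for $t\ne0$, so both null space properties hold.

Let $x$ have $k$ entries equal to $u+v$ and the rest zero. Subtracting $v$ from every entry gives a feasible vector with penalty $k\tilde g(u)+(k+1)\tilde g(v)<k\tilde g(u+v)=G(x)$. □

In particular, for every $\alpha$ and $\lambda$, there is a problem on which $\ell^1$ minimization recovers all $k$-sparse vectors and minimization of the smooth hard penalty does not. This is a worst-case statement, and is consistent with the good reconstructions reported in [1].

## 4. CONCLUSIONS

One inequality for the potential decides whether a mapping of a Hilbert space is a proximal mapping of a penalty obeying the triangle inequality. When it is, the induced penalty is such a penalty. For shrinkage mappings of $\mathbb R^N$ with a potential, a second inequality decides folded concavity. Monotonicity of the residual remains sufficient for the triangle inequality when components are coupled. For componentwise rules it is not necessary on vectors, but it is necessary on matrices with at least two rows and columns.

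## 5. APPENDIX

We begin with two facts from convex duality.

**Lemma 1.** *If $S$ is a proximal mapping of a penalty function, then it has a potential. If $S$ has a potential $f$, then $f$ is convex, lower semicontinuous and unique, $S(0)=0$, and $G_S$ is a penalty function with $\partial G_S(0)=C/\lambda$. Also*

$$f(y+w)-f(y)=\int_0^1\langle S(y+tw),w\rangle\,dt, \tag{13}$$

$$P(w)=\sup_z\,[e(z)-q(z-w)],\qquad e(x)=\min_w\,[P(w)+q(w-x)], \tag{14}$$

*with the minimum attained at $S(x)$. A penalty $G$ has $S$ as a proximal mapping exactly when $\lambda G\ge P$, with equality on $S(H)$.*

*If $S$ is continuous at $x$ along every line, then $\partial f(x)=\{S(x)\}$, and the minimizer in (1) is unique.*

*Proof.* If (1) holds, put $f(x)=\sup_w[\langle x,w\rangle-q(w)-\lambda G(w)]$. The supremum is attained at $S(x)$, which gives (2). Taking $w=0$ gives $f\ge0$, and $G\ge0$ gives $f\le q$.

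Any potential is a supremum of continuous affine functions, by (2). The convex function $t\mapsto f(y+tw)$ has subgradient $\langle S(y+tw),w\rangle$, which gives (13) and uniqueness. Since $\langle S(0),\cdot\rangle\le f\le q$, we have $S(0)=0$. From $0\le f\le q$ we get $P\ge0$ and $P(0)=0$. Since $q$ has zero gradient at the origin, $\partial P(0)=\partial f^*(0)=\arg\min f=C$.

The first formula in (14) restates the definition of $f^*$. The second is the Fenchel-Young inequality, which is an equality at $w=S(x)$ by (2). Hence any penalty with $\lambda G\ge P$ and equality on $S(H)$ satisfies (1). Conversely, if $G$ satisfies (1), uniqueness of the potential gives $e(x)=\min_w[\lambda G(w)+q(w-x)]$, attained at $S(x)$. Comparison with (14) gives $\lambda G\ge P$, with equality on $S(H)$.

Finally, every minimizer in (1) belongs to $\partial f(x)$. If $v\in\partial f(x)$ and $t>0$, then $t\langle v,h\rangle\le f(x+th)-f(x)\le t\langle S(x+th),h\rangle$. Dividing by $t$ and letting $t\downarrow0$ gives $v=S(x)$. □

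**Lemma 2.** *Let $S$ have a potential, and let $Q:H\to(-\infty,\infty]$ be such that $Q+q$ is convex and lower semicontinuous. If $Q\le P$ on $S(H)$, then $Q\le P$ on $H$.*

*Proof.* The function $\psi=Q+q$ is proper, and $\psi^*(x)\ge\langle x,S(x)\rangle-f^*(S(x))=f(x)$. Therefore $\psi=\psi^{**}\le f^*$. □

*Proof of Theorem 1.* We start with the assertion about $K$. By (14), $p(x)=P(S(x))$, and (7) says that

$$P(u+v)\le K\big(P(u)+P(v)\big) \tag{$*$}$$

for all $u,v\in S(H)$. If some penalty $G$ with proximal mapping $S$ obeys the $K$-inequality, then $(*)$ holds on $S(H)$, because $P\le\lambda G$ with equality there. It remains to extend $(*)$ from $S(H)$ to $H$.

For any $v$ with $P(v)<\infty$, put $Q_v(u)=P(u+v)/K-P(v)$. Then
$$Q_v(u)+q(u)=\tfrac1Kf^*(u+v)+\big(1-\tfrac1K\big)q(u)+(\text{a continuous affine function of }u).$$
This is convex and lower semicontinuous, since $K\ge1$. By Lemma 2, if $(*)$ holds for this $v$ and all $u\in S(H)$, it holds for this $v$ and all $u\in H$.

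Apply this first with $v\in S(H)$. As $(*)$ is symmetric, it now holds whenever either argument lies in $S(H)$. A second application gives $(*)$ for all $u$ and all $v$ with $P(v)<\infty$. The remaining case is trivial. Together with Lemma 1, this proves the assertion about $K$, and $K=1$ gives (a)$\Leftrightarrow$(c).

Next, for $w=S(x)$ we have $P(w)=\langle x,w\rangle-f(x)-q(w)$, and so
$$e(z-w)+P(w)-e(z)=f(z)-f(x)-\langle w,z-x\rangle-f(z-w).$$
Thus (3) is equivalent to the inequality

$$e(y+w)\le e(y)+P(w) \tag{15}$$

for all $y\in H$ and $w\in S(H)$. If this holds, then for all $u\in H$ and $w\in S(H)$,
$$P(u+w)=\sup_y\,[e(y+w)-q(y-u)]\le P(u)+P(w).$$
The extension argument above then gives (c).

Conversely, (c) gives (15) for all $y,w\in H$, since
$$e(y+w)\le P(S(y)+w)+q(R(y))\le P(S(y))+P(w)+q(R(y))=e(y)+P(w).$$
This proves (b)$\Leftrightarrow$(c).

Taking $z=x$ in (3) gives $f(R(x))\le0$, so $R(x)\in C$. By (15), the first supremum in (6) is at most $P(w)$. It is at least $P(w)$ by (14), because $e\le q$. Finally, (13) gives $e(y+w)-e(y)=\int_0^1\langle R(y+tw),w\rangle\,dt$, which yields the inequality in (6). □

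*Proof of Corollary 1.* At a point of $C$ we have $0\in\partial f$, so $S=0$ on $C$ by Lemma 1. Given $x$, let $c$ be its nearest point in $C$, and put $v=x-c$. Fix $c'\in C$, and put $h=c'-c$.

Since $R$ takes its values in $C$, the function $t\mapsto\langle R(c+th)-c,v\rangle$ is nonpositive on $\mathbb R$. For $0\le t\le1$ it equals $t\langle h,v\rangle$. It is differentiable at its maximizer $t=0$, so $\langle c'-c,v\rangle=0$. Since $c'$ is arbitrary and $0\in C$, we get $v\perp C$. For $x$ in the closed span of $C$, this forces $v=0$. Hence $C$ is a closed subspace.

By (2), the linear function $\langle S(x),\cdot\rangle$ is bounded above on $C$, so $S(x)\in C^\perp$. As $x-S(x)\in C$, the mapping $S$ is the projection onto $C^\perp$. □

*Proof of Theorem 2.* By (4), the functions $f$, $e$ and $P$ are invariant under sign changes. Since $R\ge0$ on $\mathbb R^N_+$, (13) shows that $e$ is nondecreasing there. For $0\le w\le w'$ and any $z$, we then have $e(w+z)-q(z)\le e(w'+|z|)-q(|z|)$. By (14), $P$ is nondecreasing on $\mathbb R^N_+$ too.

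(i) We verify (15). Since $e(y+w)\le e(|y|+|w|)$, we may assume $y,w\ge0$. The idea is to move $y$ into the dead zone without decreasing $e(y+w)-e(y)$.

First, $S$ is order preserving on $\mathbb R^N_+$. Indeed, $S(x)_i$ is nondecreasing in $x_j$ by (8) when $j\ne i$, and by (2) when $j=i$.

Let $z$ maximize $\sum_iz_i$ over the compact set $\{z\in C:0\le z\le y\}$. If $z_j<y_j$, then for all small $t>0$, maximality and (2) give
$$tS(z+t\delta_j)_j\ge f(z+t\delta_j)-f(z)>0.$$
So for every such $j$, we have $S(x)_j>0$ whenever $x\ge z$ and $x_j>z_j$.

Fix $\tau>0$, and pass from $z+\tau w$ to $y+\tau w$ by raising one coordinate at a time. Consider a step that raises coordinate $j$, starting from a point $x$. By (8), no $R_i$ with $i\ne j$ increases. If $w_j>0$, then $x\ge z$ and $x_j=z_j+\tau w_j>z_j$. Hence $S(x)_j>0$, and $R_j$ does not increase either. It follows that
$$\langle R(y+\tau w),w\rangle\le\langle R(z+\tau w),w\rangle.$$
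Integrating over $\tau\in(0,1)$, and using $f(z)=0$ and (14), we obtain
$$e(y+w)-e(y)\le e(z+w)-e(z)=e(z+w)-q(z)\le P(w).$$

(ii) Fix $x\ge0$, and put $w=S(x)$ and $F_x=\{u\ge0:u_i=0\text{ whenever }w_i=0\}$. We claim that (9), for this $x$ and all $z\ge0$, is equivalent to

$$P(u)\le P(w)+\langle R(x),u-w\rangle\quad\text{for all }u\in F_x. \tag{16}$$

The right side equals $\langle R(x),u\rangle+q(w)-f(x)$. For $u\ge0$, the supremum defining $f^*(u)$ can be restricted to $z\ge0$. So (16) says that
$$f(z)\ge f(x)-q(w)+\langle z-R(x),u\rangle-q(u)\quad\text{for all }z\ge0,\ u\in F_x.$$
Maximizing over $u$ gives (9), which proves the claim.

Suppose $S$ is a proximal mapping of a folded concave penalty $G$. The point $w$ lies in the relative interior of $F_x$, and $\lambda G(w)=P(w)<\infty$. By concavity, $G$ is finite on $F_x$, and the restriction of $\lambda G$ to $F_x$ has a supergradient $\rho$ at $w$. By (1), the function $\langle\rho,u\rangle+q(u-x)$ is minimized over $F_x$ at $u=w$. Hence $\rho=R(x)$ on the support of $w$. As $P\le\lambda G$, (16) follows.

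Conversely, assume (16) for all $x\ge0$. Define the concave envelope
$$\Phi(u)=\sup\Big\{\sum_k\theta_kP(u^k):\ u=\sum_k\theta_ku^k,\ u^k\ge0\Big\}\qquad(u\ge0),$$
where the supremum is over finite convex combinations with positive weights. Put $\Phi(u)=\Phi(|u|)$ in general. Then $\Phi$ is a folded concave penalty, and $\Phi\ge P$. In a representation of $w=S(x)$, every $u^k$ belongs to $F_x$, so (16) gives $\Phi(w)=P(w)$. By Lemma 1, $S$ is a proximal mapping of $\Phi/\lambda$. Translating the $u^k$ by a nonnegative vector shows that $\Phi$ is nondecreasing on $\mathbb R^N_+$.

Now assume (3) as well, so that $P$ is subadditive. Let $u,v\ge0$. Let $D$ be diagonal with entries $u_i/(u_i+v_i)$, reading $0/0$ as $0$. Any representation $u+v=\sum_k\theta_ka^k$ yields $u=\sum_k\theta_kDa^k$ and $v=\sum_k\theta_k(I-D)a^k$. Therefore
$$\sum_k\theta_kP(a^k)\le\sum_k\theta_k\big[P(Da^k)+P((I-D)a^k)\big]\le\Phi(u)+\Phi(v).$$
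So $\Phi$ is subadditive on the orthant, and by monotonicity on $\mathbb R^N$.

(iii) We use three classical facts [14]:

- Mirsky's inequality, $\|W-X\|\ge\|\sigma(W)-\sigma(X)\|$.
- The Fan-Hoffman inequality: the $i$th largest eigenvalue of $(Y+Y^T)/2$ is at most $\sigma_i(Y)$.
- Schur's theorem: the diagonal of a symmetric matrix is a convex combination of permutations of its eigenvalue vector.

Suppose $S$ is a proximal mapping of a penalty $G$ that is invariant under sign changes and permutations. Mirsky's inequality gives
$$\lambda G(\sigma(W))+q(W-X)\ge e(\sigma(X)),$$
with equality at $W=S^\sigma(X)$. Thus $S^\sigma$ is a proximal mapping of $G\circ\sigma$. This applies to $G=\Phi/\lambda$, so it suffices to show that $\Phi\circ\sigma$ is subadditive.

We may assume $m\ge n=N$. Write $A+B=OT$, where $O$ has orthonormal columns and $T$ is positive semidefinite. Then $T$ is the sum of the symmetric parts of $O^TA$ and $O^TB$. By the Fan-Hoffman inequality, we can raise their eigenvalues to obtain positive semidefinite matrices $A'$ and $B'$, with eigenvalues $\sigma(A)$ and $\sigma(B)$, such that $T\preceq A'+B'$. The ordered eigenvalue vector $c$ of $A'+B'$ therefore satisfies $c\ge\sigma(A+B)$.

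Factor $A'=L_1L_1^T$ and $B'=L_2L_2^T$, with square factors satisfying $L_1^TL_1=\operatorname{diag}\sigma(A)$ and $L_2^TL_2=\operatorname{diag}\sigma(B)$. Put $L=[L_1\ L_2]$. Then $L^TL$ has diagonal $(\sigma(A),\sigma(B))$ and eigenvalues $(c,0)\in\mathbb R^{2N}$. By Schur's theorem,
$$(\sigma(A),\sigma(B))=\sum_k\theta_k(u^k,v^k),$$
a convex combination in which each $(u^k,v^k)$ is a permutation of $(c,0)$.

For each $k$ there is an index set $J$ such that $u^k$ and $v^k$ are permutations of $c_J$ and $c_{J^c}$, where $c_J$ agrees with $c$ on $J$ and vanishes elsewhere. Concavity, symmetry, subadditivity and monotonicity of $\Phi$ now give
$$\Phi(\sigma(A))+\Phi(\sigma(B))\ge\sum_k\theta_k\big[\Phi(u^k)+\Phi(v^k)\big]\ge\Phi(c)\ge\Phi(\sigma(A+B)).\qquad\square$$

*Proof of Theorem 3.* Put $\varphi(x)=\int_0^{|x|}s$. Then $f(x)=\sum_i\varphi(x_i)$ is a potential, and $\lambda g(w)=\varphi^*(w)-w^2/2$. Since $s$ is unbounded, $\varphi^*$ is finite, hence locally Lipschitz. Theorem 2 gives evenness and monotonicity of $g$. The zero set of $\varphi$ is $[-\lambda,\lambda]$, so $\partial g(0)=[-1,1]$. For $w>0$,
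$$\partial\varphi^*(w)=\{x\ge\lambda:\ s(x-)\le w\le s(x+)\}.$$
These sets are all singletons exactly when $s$ is strictly increasing on $(\lambda,\infty)$.

(i) Inequality (3) for $S$ is a sum of scalar inequalities, and restricting it to an axis recovers the scalar one. We may thus take $N=1$. As in the proof of Thm. 2(i), (15) need only be checked for $y\ge0$ and $w=s(x)$ with $x\ge0$. There it is (10), and Thm. 1 applies.

Assume (11). At any $w>0$ where $\varphi^*$ is differentiable, put $x=(\varphi^*)'(w)$. Then
$$\lambda\big(wg'(w)-g(w)\big)=\varphi(x)-\tfrac12w^2\le\varphi(x)-\tfrac12s(x-)^2\le0.$$
So $g(w)/w$ is nonincreasing, and $g(u+v)\le g(u)+g(v)$ for $u,v\ge0$. Evenness and monotonicity extend this to $\mathbb R$.

(ii) Suppose $r$ is nonincreasing on $(\lambda,\infty)$. Then $s$ is strictly increasing there, and $\lambda g'(w)=x-w$ with $x=(\varphi^*)'(w)$. Let $0<w<w'$ correspond to $x\le x'$. If $x<x'$, then
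$$w'-w\ge s(x'-)-s(x+)\ge x'-x.$$
The inequality $w'-w\ge x'-x$ is trivial if $x=x'$. Thus $g'$ is nonincreasing, and $g$ is concave on $\mathbb R_+$.

Conversely, suppose $g$ is concave on $\mathbb R_+$. The proof of Thm. 2(ii) shows that $r(x)$ is the only supergradient of $\lambda g$ at $s(x)$, for $x>\lambda$. Hence $r$ is nonincreasing there. Also (9) holds, and its scalar case with $z=0$ is (11). Then (3) holds by part (i), and Thm. 2(iii) gives the matrix statement.

Finally, assume the matrix statement. By the proof of Thm. 2(iii), the function $e$ associated with $S^\sigma$ is $e\circ\sigma$. In the first formula of (14) for $S^\sigma$, Mirsky's inequality allows us to restrict to matrices $Z$ with the same singular vectors as $W$. So the induced penalty of $S^\sigma$ is $\sum_ig(\sigma_i(W))$. By Thm. 1, this penalty obeys the triangle inequality.

Let $a>0$ and $0\le t\le a$. Choose unit vectors $u,v\in\mathbb R^2$ with $\langle u,v\rangle=t/a$. Pad $auu^T$ and $avv^T$ with zeros to size $m\times n$. Their sum has singular values $a+t$ and $a-t$, together with zeros. Hence
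$$g(a+t)+g(a-t)\le2g(a).$$
Since $g$ is continuous, it is concave on $\mathbb R_+$. □

*The potential of (12).* With $\varphi$ as above, we claim that a potential is
$$f(x)=\sum_i\varphi(x_i)+\tfrac12\sum_{i,j}c_{ij}\,a(|x_i|)\,a(|x_j|).$$
By sign symmetry it is enough to check (2) for $x,z\ge0$. Put $\Delta_i=a(z_i)-a(x_i)$ and $d_i=(z_i-\lambda)_+-(x_i-\lambda)_+$. Let $s_i(t)$ be $0$ for $t\le\lambda$, and $t-(1-b_i(x))r(t)$ for $t>\lambda$. Then $S(x)_i=s_i(x_i)$, and
$$f(z)-f(x)-\langle S(x),z-x\rangle=\sum_i\int_{x_i}^{z_i}\big[s_i(t)-s_i(x_i)\big]\,dt+\tfrac12\sum_{i,j}c_{ij}\Delta_i\Delta_j.$$

Since $r$ is nonincreasing with $0\le r\le\lambda$ on $(\lambda,\infty)$, the function $s_i(t)-(t-\lambda)_+$ is nondecreasing. The $i$th integral is therefore at least
$$\int_{x_i}^{z_i}\big[(t-\lambda)_+-(x_i-\lambda)_+\big]\,dt\ge\tfrac12d_i^2.$$
Also $|\Delta_i|\le\lambda|d_i|$, so the bound on the row sums makes the last term at least $-\frac12\sum_id_i^2$. This proves (2). Clearly $f\ge0$ and $f(0)=0$. Integrating (2) along rays gives (4), and then $|S(x)|\le|x|$ gives $f\le q$. □

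## 6. REFERENCES

[1] R. Chartrand, "Shrinkage mappings and their induced penalty functions," in *IEEE Int. Conf. Acoust. Speech Signal Process.*, 2014.

[2] J. Woodworth and R. Chartrand, "Compressed sensing recovery via nonconvex shrinkage penalties," *Inverse Problems*, vol. 32, 075004, 2016.

[3] R. Gribonval and M. Nikolova, "A characterization of proximity operators," *J. Math. Imaging Vis.*, vol. 62, pp. 773–789, 2020.

[4] A. Antoniadis, "Wavelet methods in statistics: Some recent developments and their applications," *Stat. Surv.*, vol. 1, pp. 16–55, 2007.

[5] İ. Bayram, "Penalty functions derived from monotone mappings," *IEEE Signal Process. Lett.*, vol. 22, pp. 265–269, 2015.

[6] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bull. Soc. Math. France*, vol. 93, pp. 273–299, 1965.

[7] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Berlin: Springer-Verlag, 1998.

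[8] M. Carlsson, "On convex envelopes and regularization of non-convex functionals without moving global minima," *J. Optim. Theory Appl.*, vol. 183, pp. 66–84, 2019.

[9] M. Yukawa, "Continuous relaxation of discontinuous shrinkage operator: Proximal inclusion and conversion," arXiv:2409.05316, 2024.

[10] R. Gribonval and M. Nielsen, "Highly sparse representations from dictionaries are unique and independent of the sparseness measure," *Appl. Comput. Harmon. Anal.*, vol. 22, pp. 335–355, 2007.

[11] S. Yu. Rotfel'd, "The singular numbers of the sum of completely continuous operators," in *Topics in Mathematical Physics*, vol. 3. New York: Consultants Bureau, 1969, pp. 73–78.

[12] R. C. Thompson, "Convex and concave functions of singular values of matrix sums," *Pacific J. Math.*, vol. 66, pp. 285–290, 1976.

[13] M. Kowalski, K. Siedenburg, and M. Dörfler, "Social sparsity! Neighborhood systems enrich structured shrinkage operators," *IEEE Trans. Signal Process.*, vol. 61, pp. 2498–2511, 2013.

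[14] R. Bhatia, *Matrix Analysis*. New York: Springer-Verlag, 1997.
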